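# Which inputs does moment matching preserve? Undecidability for nice selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching of a bilinear system along a nice selection γ preserves the response to every input whose iterated integrals vanish outside γ. We ask which Fliess coefficients these inputs can detect. For one input channel, or for nonnegative inputs, their indices form a regular language. For two signed channels they can form a noncomputable set, even when γ is regular. We also classify the underlying problem: does the identical vanishing of finitely many given iterated integrals force that of another? With at least two channels, it is $\Pi^0_1$-complete for piecewise constant inputs and $\Pi^0_2$-complete for bounded inputs. For integrable inputs and at least four channels it is $\Pi^1_1$-complete, and so is the problem whether two regular column nice selections preserve the same inputs.

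## 1. Introduction

Petreczky, Wisniewski and Leth [9] reduce a bilinear system by matching the Fliess coefficients indexed by a set of words γ, a nice selection. When a finite automaton accepts γ, they compute the reduced model in polynomial time. The reduction is exact on a class of inputs determined by γ. The present paper studies this class.

**Problem Formulation**

The output of the system
$$\dot x=A_0x+\sum_{i=1}^m u_iA_ix,\qquad y=Cx$$
is a series $\sum_w c(w)V_w[u]$ of iterated integrals, indexed by words over $\{0,\dots,m\}$. Matching $c$ on γ preserves the output for all inputs in
$$\mathcal U_\gamma=\{u : V_w[u]\equiv0\text{ for all }w\notin\gamma\}.$$
In [9], certain switching inputs are shown to belong to $\mathcal U_\gamma$. We ask two converse questions.

- **(i)** Which coefficients $c(w)$ are visible to inputs in $\mathcal U_\gamma$?
- **(ii)** When do two selections have the same class $\mathcal U_\gamma$?

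For $m=1$, or for nonnegative inputs, the switching sequences of [9] answer (i) completely. For $m\ge2$ and signed inputs, both questions are undecidable for regular column selections, and (i) is undecidable for one fixed selection. For $m\ge4$ and integrable inputs, question (ii) is $\Pi^1_1$-complete, so it lies outside the arithmetical hierarchy.

**Prior work**

The method of [9] builds on [2]. Sontag, Wang and Megretski [13] study which input classes distinguish bilinear systems. Boedihardjo and Geng [3] study the vanishing of entire levels of iterated integrals. The closest framework is that of Preiß [10], whose halfshuffle varieties consist of paths along which prescribed linear combinations of iterated integrals vanish. The class $\mathcal U_\gamma$ corresponds to the case where each equation is a single word. We know of no earlier undecidability result for this case.

Seki [12] reduces Hilbert's tenth problem to equations between subword counts, a discrete relative of iterated integrals. Infinitely many switches in finite time are a known source of high undecidability for hybrid systems [1, 4], and Miller [8] obtains $\Sigma^1_1$-completeness for the existence of Zeno runs. We borrow the idea of running a computation at shrinking scales from this literature. We also use two standard devices: nested commutators, and the linearization of polynomial tests by vectors of monomials.

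In those works, integers or guards are part of the model. Here the only available condition is $V_w\equiv0$, which has no coefficients and is imposed on an arbitrary integrable input. The main task is to extract linear algebra and discreteness from such conditions.

**Contents of the paper**

Section 2 fixes notation. Section 3 states the results. Section 4 codes linear forms by words, and Section 5 uses this coding to prove the main theorem. Section 6 gives examples.

## 2. Preliminaries

### 2.1 Notation

Let $Q=\{0,\dots,m\}$. An *input* is a function $u\in L^1([0,1],\mathbb R^m)$, and $u_0=1$. For words in $Q^*$, put
$$V_\epsilon=1,\qquad V_{wq}(t)=\int_0^tV_w\,u_q .$$
Rescaling time or a channel multiplies each $V_w$ by a nonzero constant, so the horizon is immaterial.

An input *excites* $w$ if $V_w\not\equiv0$. It *obeys* $F\subseteq Q^*$ if it excites no word of $F$. A *column nice selection* is a prefix-closed subset of $Q^*$. The set $\gamma_F=Q^*\setminus FQ^*$ is one, and $\mathcal U_{\gamma_F}$ consists of the inputs obeying $F$.

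We use three standard facts. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Iterated integrals over adjacent intervals satisfy Chen's identity
$$V_w(s,t)=\sum_{w=w'w''}V_{w'}(s,\tau)V_{w''}(\tau,t).$$
Finally, a path followed by its reverse has vanishing iterated integrals [5]. Relations involving velocities are understood almost everywhere.

### 2.2 Computability

We use the standard classes $\Sigma^0_1$ (computably enumerable), $\Sigma^0_2$ and $\Sigma^1_1$, their complements $\Pi$, and many-one completeness [11]. The following results are needed.

- Every $\Sigma^0_1$ subset of $\mathbb Z^k$ is a projection of the set of integer zeros of an integer polynomial (Davis, Putnam, Robinson, Matiyasevich; see [6]). Natural and integer unknowns are interchangeable, by the four-square theorem.
- Consequently, every $\Sigma^0_2$ set has the form $\{N:\exists a\in\mathbb N\ \forall y\in\mathbb N^k\ P(N,a,y)\neq0\}$, with $P$ an integer polynomial.
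- For every $\Sigma^1_1$ set $S$ there is a computable sequence of trees $T_N\subseteq\mathbb N^{<\mathbb N}$ such that $N\in S$ if and only if $T_N$ has an infinite branch (Kleene; see [11]).
- The first-order theory of the real field is decidable [14].

## 3. The core of a nice selection

**Definition 1 (Core).** The *core* of γ is the set of words excited by some input in $\mathcal U_\gamma$.

The core is prefix-closed, and it is the smallest set $\gamma'$ with $\mathcal U_{\gamma'}=\mathcal U_\gamma$.

**Remark 1 (Relationship with model reduction).** The integrals $V_v$, for $v$ a prefix of $w$, are the states of a bilinear system with output $V_w$. If $w\notin\gamma$, the zero system matches its coefficients on γ. Thus $\mathcal U_\gamma$ is exactly the class of inputs for which matching on γ always preserves the output. Moreover, $w$ lies outside the core exactly when this system agrees with the zero system on $\mathcal U_\gamma$.

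Following [9], let $L_\gamma$ be the set of words $q_1\cdots q_k$ with $\{0,q_1\}^*\cdots\{0,q_k\}^*\subseteq\gamma$; we allow $k=0$. This set is closed under deleting letters, so it is regular by Higman's lemma [7].

**Proposition 1.** *Let $0^*\subseteq\gamma$. The words excited by nonnegative inputs in $\mathcal U_\gamma$ are those of $L_\gamma$. If $m=1$, the core of γ is $L_\gamma$.*

*Proof.* Suppose that $E=\{u_q\ne0\}$ has positive measure. If $V_v$ vanishes a.e. on $E$ for a nonempty $v\in\{0,q\}^*$, differentiation shows the same for $v$ without its last letter. Since $V_\epsilon=1$, every word of $\{0,q\}^*$ is excited.

If $u\ge0$ excites $q_1\cdots q_k$, there are intervals $I_1<\dots<I_k$ such that $u_{q_i}$ does not vanish a.e. on $I_i$. All terms in Chen's identity are nonnegative, so $u$ excites all of $\{0,q_1\}^*\cdots\{0,q_k\}^*$. Conversely, for $q_1\cdots q_k\in L_\gamma$, switching on the channels $q_1,\dots,q_k$ one at a time gives an input in $\mathcal U_\gamma$ that excites this word.

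For $m=1$, the first paragraph shows that $\gamma=Q^*$ or $\mathcal U_\gamma=\{0\}$. ∎

Cancellation changes the answer entirely.

**Theorem 1 (Universality).** *Let $S$ be a set of positive integers, and assume one of the following.*

- *(A) $m=2$, $S\in\Sigma^0_1$, and $\mathcal C$ is the class of piecewise constant inputs with finitely many pieces.*
- *(B) $m=2$, $S\in\Sigma^0_2$, and $\mathcal C=C^\infty$.*
- *(C) $m=4$, $S\in\Sigma^1_1$, and $\mathcal C=L^1$.*

*Then there are a regular column nice selection $\gamma\supseteq0^*$, words $w_n=w'(w'')^nw'''$, and finite sets $F_n\subseteq Q^*\setminus\gamma$ computable from $n\ge1$, such that:*

1. *if $n\in S$, some input in $\mathcal U_\gamma\cap\mathcal C$ excites $w_n$;*
2. *if $n\notin S$, no integrable input obeying $F_n$ excites $w_n$.*

*In particular, $w_n$ belongs to the core of γ if and only if $n\in S$.*

Taking $S$ noncomputable gives one fixed regular γ for which agreement of two bilinear systems on $\mathcal U_\gamma$ is undecidable. The proof occupies Sections 4 and 5. We first deduce the exact complexity of the *implication problem*: given a finite set $F$ and a word $w$, does $V_w\equiv0$ hold for every input of a specified class that obeys $F$?

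**Theorem 2 (Complexity).** *The implication problem is*

- *$\Pi^0_1$-complete for piecewise constant inputs, if $m\ge2$;*
- *$\Pi^0_2$-complete for bounded inputs, if $m\ge2$;*
- *$\Pi^1_1$-complete for integrable inputs, if $m\ge4$.*

*For column nice selections given by finite automata, the problem whether $\mathcal U_\gamma=\mathcal U_{\gamma'}$ is $\Pi^0_2$-hard if $m\ge2$, and $\Pi^1_1$-complete if $m\ge4$.*

*Proof.* The pairs $(F_n,w_n)$ give the lower bounds, with unused channels disabled by one-letter words. For the last assertion, compare $\gamma_{F_n}$ with $\gamma_{F_n\cup\{w_n\}}$.

The existence of a counterexample with a given number of constant pieces is a first-order sentence over the reals. This gives the first upper bound.

For bounded inputs, normalize to $|u_q|\le1$. Integration by parts and induction give
$$\|V_v[u]-V_v[u']\|_\infty\le2|v|\max_q\|V_q[u]-V_q[u']\|_\infty .$$
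By averaging on a grid and the Arzelà–Ascoli theorem, a counterexample exists exactly when there is $k\ge1$ with the following property. For every $l\ge1$, some normalized input, constant on $l$ equal subintervals, satisfies
$$\|V_v\|_\infty\le4|v|/l\quad(v\in F),\qquad\|V_w\|_\infty\ge1/k-4|w|/l .$$
For given $k,l$ this is decidable, so the existence of a counterexample is $\Sigma^0_2$.

An integrable input can be coded by a rapidly converging sequence of rational step functions. The relation "$u$ excites $v$" is arithmetical in the code. Hence both the existence of a counterexample and the relation $\mathcal U_\gamma\ne\mathcal U_{\gamma'}$ are $\Sigma^1_1$. ∎

**Remark 2 (Piecewise constant inputs do not suffice).** In case (B), take $S\notin\Sigma^0_1$. The indices $n$ for which $(F_n,w_n)$ has a piecewise constant counterexample form a $\Sigma^0_1$ subset of $S$, hence a proper subset. So some implication holds for all piecewise constant inputs and fails for a smooth one.

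## 4. Coding linear forms by words

From now on $m\in\{2,4\}$. When $m=2$, everything involving channels 3 and 4 is omitted.

**Definition 2 (Two-block systems).** A *two-block system* consists of two finite-dimensional real coordinate spaces, its *blocks*, each with a finite set of rational linear forms, its *letters*. A *trajectory* consists of absolutely continuous curves $X,Y$ on $[0,1]$, one in each block and starting at zero, together with integrable functions $u_3,u_4$.

We identify a letter $\ell$ with its value along the trajectory and give it the velocity $\dot\ell$. The symbols $0,3,4$ have velocities $1,u_3,u_4$. The iterated integral of a word $x$ over $[s,t]$ is written $\langle x\rangle_{s,t}$, and $\langle x\rangle(t)=\langle x\rangle_{0,t}$. Exciting and obeying are defined as before.

A *proper word* is a nonempty word whose letters alternate between the blocks, optionally preceded by one of the *heads* $3$, $34$, $303$. A *rule* is a proper word, optionally followed by $3$ or $4$.

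A *polygon* is a trajectory with disjoint open intervals $J_1>J_2>\cdots$, finite in number or accumulating at $0$, such that:

- on $J_i$, one of $X,Y$ moves monotonically along a segment with increment $\Delta_i$, the other is constant, and $u_3=u_4=0$;
- elsewhere $\dot X=\dot Y=0$;
- $\dot X,\dot Y,u_3,u_4$ vanish near $t=1$.

The polygon is *rapid* if $|\Delta_i|=O(|J_i|^r)$ for every $r$. Reparametrizing its segments does not change which rules it obeys.

**Proposition 2.** *For every two-block system there are a finite set $B\subseteq Q^*\setminus0^*$ and a word morphism $h$ into $Q^*$, fixing $0,3,4$, with the following property. For a set $F$ of rules, put*
$$\widehat F=B\cup\{h(x)q: x\in F\text{ proper},\ q\in Q\setminus\{0,2\}\}\cup\{h(x):x\in F\text{ not proper}\}.$$
*Then, for every proper word $x$:*

1. *If an input obeys $\widehat F$ and excites $h(x)1$, some trajectory obeys $F$ and excites $x$.*
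2. *If a rapid polygon obeys $F$ and has $\langle x\rangle(1)\ne0$, some input obeys $\widehat F$ and excites $h(x)1$. Its components $u_1,u_2$ can be chosen smooth. For a finite polygon they can instead be chosen piecewise constant.*

We first treat a *basic system*, which has a single linear relation. Its first block has coordinates $a_0,a_1,d_1,d_2,g_1,g_2$ and the additional letter $a_*=a_0+a_1$. Its second block has coordinates $b,f_1,f_2$.

Give $a_0,a_1,a_*$ the types $(1,5),(3,3),(2,4)$ and the weights $4,1,2$. Give the other letters of each block distinct types $(1,l)$ with $6\le l\le9$, and weight 1. For a letter $a$ of block $q$ and type $(k,l)$, set
$$\varphi(a)=q\,0^{k-1}\,q\,0^{l-1}\,q .$$
For a set $G$ of basic rules, let $G'$ consist of the following words, where $q\in\{1,2\}$ and $r\in Q\setminus\{0,q\}$:

- $q0^{k-1}r$, for $1\le k\le9$;
- $\varphi(x)r$, for proper $x\in G$ ending in block $q$;
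- $\varphi(x)$, for $x\in G$ not proper.

**Lemma 1.** *Assertions 1 and 2 hold for the basic system, with $G,G',\varphi$ in place of $F,\widehat F,h$, whenever $x$ ends in block 2.*

*Proof.* For a channel $q\in\{1,2\}$, write $y_k=V_{q0^{k-1}}$. Suppose that $y_1,\dots,y_9$ vanish at both ends of an interval $J$. For a letter $a$ of block $q$ and type $(k,l)$, let $\xi_a(J)$ be its weight times $\int_Ju_qy_ky_l$. The identity
$$\frac d{dt}\big(2y_1^2y_5-2y_1y_2y_4+y_1y_3^2\big)=u_q\big(4y_1y_5+y_3^2-2y_2y_4\big)\tag{1}$$
gives $\xi_{a_*}(J)=\xi_{a_0}(J)+\xi_{a_1}(J)$.

**Decoding.** Suppose that closed sets $Z_1,Z_2$ containing $0$ are given, such that $y_1,\dots,y_9$ of channel $q$ vanish on $Z_q$, and all other input channels vanish off $Z_q$. Call the components of $[0,\max Z_q]\setminus Z_q$ *gaps*. For letters $a$ of block $q$, define
$$\dot a=\xi_a(J)\,|u_q|\Big/\!\int_J|u_q|$$
on each gap $J$ with nonzero denominator, and $\dot a=0$ elsewhere. Since $|\xi_a(J)|\le C\int_J|u_q|$, this defines a basic trajectory.

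We claim that, for proper $x$ ending in block $q$,
$$V_{\varphi(x)}=C_x\langle x\rangle\quad\text{on }Z_q,\tag{2}$$
with a constant $C_x\ne0$.

Write $x=x'a$, with $a$ of type $(k,l)$. There is a nonzero multiple $\phi$ of $\langle x'\rangle$ with $V_{\varphi(x')}u_q=\phi u_q$. This is trivial if $x'$ is empty or a head. Otherwise it follows by induction, because $u_q$ vanishes off $Z_{3-q}$. Also $\dot\phi=0$ off $Z_q$. Thus $\dot\phi\,y_i=0$ for $i\le9$, and successive integration gives $V_{\varphi(x')q0^{k-1}}=\phi y_k$.

Put $p_i=V_{\varphi(x')q0^{k-1}q0^{i-1}}$. Then
$$\frac d{dt}\sum_{i=1}^l(-1)^{l-i}p_iy_{l+1-i}=p_lu_q-(-1)^l\phi\,u_qy_ky_l.\tag{3}$$
For $t\in Z_q$, this yields $V_{\varphi(x)}(t)=(-1)^l\int_0^t\phi\,u_qy_ky_l$. The integrand vanishes on $Z_q$, and $\phi$ is constant on each gap. Summing over the gaps proves (2).

**Assertion 1.** Take for $Z_q$ the union of $\{0\}$ and the essential supports of the other input channels. The words $q0^{k-1}r$ make this choice legitimate.

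If a proper $v\in G$ ends in block $q$, then $\langle v\rangle=0$ on $Z_q$ by (2). This function is monotone on each gap and constant after $\max Z_q$, so it vanishes identically. The remaining rules, and the excitation of $x$, follow directly from (2).

**Assertion 2.** A *pulse* is a compactly supported scalar function whose moments of orders $0,\dots,8$ vanish. The vectors of increments $\xi_a$ produced by smooth pulses form a linear space, by concatenation and change of amplitude. We show that this space is the whole block.

Write a smooth pulse as $f^{(9)}$ with $f\in C_c^\infty$. By polarization and the Fourier transform, a linear relation among the functionals $\int u_qy_ky_l$ gives a linear relation among the rational functions
$$\sum_{i\ne j}\lambda_i^{-k}\lambda_j^{-l}\qquad\text{on }\lambda_1+\lambda_2+\lambda_3=0 .$$
Their pole orders along $\lambda_1=0$ are $l-1$ for the types $(1,l)$ with $l\ge5$, and $2$ for the type $(3,3)$. These orders are distinct, so there is no relation among the coordinates. Piecewise constant pulses also produce the whole block, because they approximate smooth pulses in $L^1$ on a fixed interval.

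Fix a pulse for each coordinate vector. Changing its amplitude by a factor $A$ and its duration by a factor $\tau$ multiplies its increment by $A^3\tau^{k+l+1}$. Divide each $J_i$ into equal parts, one per coordinate of the moving block, and place rescaled pulses there with total increment $\Delta_i$. For a rapid polygon and smooth pulses, the resulting series converges in every $C^r$ norm. Near $t=1$, add a nonzero pulse in channel 1, followed by its negative.

Let $Z_q$ be the complement of the intervals assigned to channel $q$, counting the added pair as one interval. Decoding returns the polygon with its segments reparametrized. By (2), the input obeys $G'$, and the added pair excites $\varphi(x)1$. ∎

*Proof of Proposition 2.* We obtain arbitrary linear relations from tensor powers of the relation $a_*=a_0+a_1$.

**Subcube sums.** A pattern $\iota\in\{0,1,*\}^L$ defines a form on $\mathbb R^{\{0,1\}^L}$, namely the sum over the corresponding subcube. Each block can be identified with a subspace cut out by such forms, so that its letters are such forms too.

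To see this, scale the letters to have integer coefficients. Replace each coordinate by sufficiently many copies of itself and of its negative, and let $\Lambda$ be the new index set. The resulting subspace of $\mathbb R^\Lambda$ is cut out by sums over pairs, and every letter is a sum over a subset. List these pairs and subsets, together with all singletons, as $\Lambda_1,\dots,\Lambda_L$. Embed $\Lambda$ in $\{0,1\}^L$ by membership, and set the remaining coordinates to zero. The sum over $\Lambda_i$ becomes the sum over a facet. By repeating subsets, we use the same $L$ for both blocks.

**Code words.** For the form $\iota$ of block $q$, define a *stem* and a *code word* by
$$s_{q,\iota}=d_q\,b\,a_{\iota_1}b\cdots a_{\iota_L}b,\qquad\psi(\iota)=s_{q,\iota}\,g_qf_q .$$
Write $\bar q=3-q$. Impose the basic rules $g_1b$ and $g_2b$. For each nonempty prefix $v$ of a stem of block $q$, impose also:

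- $vg_{\bar q}$ if $v$ ends in $b$, and $vf_{\bar q}$ otherwise;
- $v3$ and $v4$.

Since $g_q\dot b=0$, we have $\langle vg_q\rangle=\langle v\rangle g_q$ for every word $v$ ending in $b$. Consequently, every nonempty prefix $v$ of a code word of block $q$, other than the whole word, satisfies
$$\langle v\rangle g_{\bar q}\dot f_{\bar q}=\langle v\rangle u_3=\langle v\rangle u_4=0 .$$

Let $x$ be a head, or a word ending with a code word of block $\bar q$. The velocity of $\langle x\rangle$ has a factor $u_3$, $u_4$ or $g_{\bar q}\dot f_{\bar q}$. Induction on these prefixes therefore gives $\langle xv\rangle=\langle x\rangle\langle v\rangle$, and finally
$$\langle x\,\psi(\iota)\rangle=\int\langle x\rangle\,d\langle\psi(\iota)\rangle.\tag{4}$$

Take the functions $\langle\psi(\iota)\rangle$, for $\iota\in\{0,1\}^L$, as the coordinates of $X$ and of $Y$. By multilinearity, patterns containing $*$ give the subcube sums. Impose, as further rules, the code words of the forms cutting out the two subspaces. Let $G_0$ be the finite set of all rules imposed. By (4), a basic trajectory obeying $G_0$ induces a trajectory of the given system with $\langle\psi(x)\rangle=\langle x\rangle$ for every rule $x$.

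Put $h=\varphi\circ\psi$ and $B=G_0'$. Then $\widehat F=(G_0\cup\psi(F))'$, and assertion 1 follows from Lemma 1.

**Lifting a polygon.** Consider a segment of block $q$ with increment $\Delta\neq0$, and put $\vartheta=|\Delta|^{1/3}$. For $\iota\in\{0,1\}^L$, form the left-nested group commutator of coordinate moves along the letters of $s_{q,\iota}$. Its series of iterated integrals is $1$, plus a multiple of the corresponding Lie bracket, plus longer terms. The only monomial of this bracket beginning with $d_q$ is $s_{q,\iota}$.

Concatenating such commutators gives a path $\pi$ whose stem integrals are $\Delta_\iota/\vartheta^2$. It has a bounded number of moves, each of size at most $\vartheta^{1/(2L+2)}$. Replace the segment by
$$\pi,\qquad g_q\text{ by }\vartheta,\qquad f_q\text{ by }\vartheta,\qquad g_q\text{ by }-\vartheta,\qquad\pi\text{ reversed},$$
giving equal time to all moves. This produces a rapid basic polygon.

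The integral of a nonempty stem prefix has equal values at both ends of every $J_i$, so it vanishes outside these intervals. For a stem of block $q$, it also vanishes on the intervals of the other block, where $d_q$ is constant. Also, $b$ moves only while $g_1=g_2=0$. The induced trajectory traverses each given segment while $f_q$ moves. Hence the lifted polygon obeys $G_0\cup\psi(F)$, and Lemma 1 gives assertion 2. ∎

**Remark 3 (Paths without drift).** For $m=2$, assertion 1 remains true when $u_0$ is an arbitrary integrable function, since the terms containing $u_0$ cancel in (1) and (3). The same therefore holds for assertion 2 of Theorem 1(A). So the valid implications for absolutely continuous paths in $\mathbb R^3$ are not computably enumerable. No real Nullstellensatz for these equations can provide finite, algorithmically checkable certificates.

## 5. Computation by nice selections

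A *maze* is given by one integer polynomial $P_i$ for each coordinate $i$ of a lattice $\mathbb Z^I$, with $I$ finite. The points $z$ and $z+\mathbf e_i$ are joined by an *$i$-step* if $P_i(z)=0$. Steps can be taken in either direction.

By Section 2.2, any $\Sigma^0_1$ condition on $z$ can be required for a step. We add witness coordinates for it, whose own steps are always allowed.

Let $\theta_{nk}$ be the iterated integral of $(\beta\alpha)^{2n}$ along $k$ circuits of the unit square, traversed as $\beta\uparrow,\alpha\uparrow,\beta\downarrow,\alpha\downarrow$. Each side carries at most one letter of this word. Hence $\theta_{nk}$ is an integer, $\theta_{nk}=0$ for $k<n$, and $\theta_{nn}=1$. Solving a unitriangular system gives a computable integer function $\rho$ with
$$\sum_{k=0}^{N-1}\rho(N,k)(\theta_{n,k+1}-\theta_{nk})=\delta_{nN}\qquad(n,N\ge1).\tag{5}$$

Our maze has the following coordinates, in addition to witnesses.

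| Coordinate | Condition for a step |
|---|---|
| $\star$ | never satisfied |
| $N$ | $k=0$ |
| $r$ | $\sigma=0$ |
| $k$ | $\sigma=0$, $0\le k<N$, $r=\rho(N,k)$ |
| $\sigma$ | $\sigma\ge0$, $k=N\ge1$, $r=0$, and $(\dagger)$ |

The rest depends on the case of Theorem 1.

- **(A)** Condition $(\dagger)$ is $N\in S$.
- **(B)** Represent $S$ by a polynomial $P$ as in Section 2.2. Add a coordinate $a$, whose steps require $\sigma=0$. Condition $(\dagger)$ says that $a\ge0$ and $P(N,a,y)\ne0$, where $y$ has number $\sigma$ in Cantor's polynomial enumeration of tuples.
- **(C)** Add a coordinate $j$, whose steps require $\sigma\ge1$. Add coordinates $v_0,v_1$, where $v_i$-steps require $\sigma\not\equiv i\pmod2$. Condition $(\dagger)$ says that $v_{\sigma\bmod2}$ codes a node of $T_N$ of length $\sigma$, and the other coordinate codes one of its children. The root has code $0$.

In (A) and (B), put $j=0$. On walks from the origin, $\sigma\ge1$ implies $k=N\ge1$ and $r=0$, while $\sigma=0$ implies $j=0$. Such a walk *escapes* if it makes a $\sigma$-step in case (A), or if $\sigma\to\infty$ in cases (B) and (C).

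**Lemma 2.** *An escaping walk makes a step from $\sigma=0$ to $\sigma=1$ with $N\in S$. Conversely, for $n\in S$ there is an escaping walk which reaches $N=k=n$, $r=0$, then keeps these values, and never decreases $\sigma$ or $j$. In (B) and (C), its number of steps up to any point is bounded by a polynomial in the current value of $\sigma+j$.*

*Proof.* The first assertion is immediate in (A). In the other cases, $N$ is fixed after the last visit to $\sigma=0$. In (B), so is $a$, and every tuple $y$ is tested. In (C), the node $v_{\sigma\bmod2}$ performs a nearest-neighbour walk on $T_N$ with depth tending to infinity. This determines an infinite branch.

For the converse, set $N=n$, increase $k$ to $n$ while adjusting $r$, and reset $r$ to zero. This suffices in (A).

In (B), choose a suitable $a$ and increase $\sigma$ forever. The inequalities, including $P^2\ge1$, can be expressed by sums of four squares, so all witnesses are polynomially bounded in $\sigma$.

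In (C), follow an infinite branch. Once $\sigma\ge1$, insert a $j$-step after every step of another kind, except while resetting the four-square witnesses of $\sigma\ge1$. Each such reset takes $O(\sigma)$ steps. ∎

**The two-block system.** Let $H$ be the dual of the space of polynomials on $\mathbb R^I$ of degree at most $\max_i\deg P_i$. Write $\mathrm{ev}_z\in H$ for evaluation at $z$. Translation of polynomials gives invertible rational maps $\mathsf T_i$ with $\mathsf T_i\,\mathrm{ev}_z=\mathrm{ev}_{z+\mathbf e_i}$. Put $\lambda_i=\frac12$ for $i\in\{\sigma,j\}$, and $\lambda_i=1$ otherwise.

Take one pentagon for each $i\in I$, and glue the pentagons at a vertex $o$, the *hub*. Pentagon $i$ has the vertices $o,s^i_1,\dots,s^i_4$ and the edges $e^i_1,\dots,e^i_5$ in cyclic order, where $e_1^i$ joins $o$ to $s_1^i$.

The vector $X$ has a component $X_s\in H$ for each vertex. The vector $Y$ has a component $Y_e\in\mathbb R$ for each edge. We write $\xi[s]$ and $c[e]$ for vectors with a single component.

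For an edge $e=ss'$, put $M_e=\{\xi[s']-\xi[s]:\xi\in H\}$. For a vertex $s$, let $M_s$ consist of the vectors $Y$ supported on the edges at $s$ and having sum zero. We make the exceptions
$$M_{e^i_1}=\{\lambda_i\mathsf T_i\xi[s^i_1]-\xi[o]:\xi(P_i)=0\},\qquad M_{s^i_4}=\mathbb R\big(\lambda_i[e^i_5]-[e^i_4]\big).$$
In case (A) only, we replace $M_{s_4^\sigma}$ by $\mathbb R[e_4^\sigma]$. Inspection of supports shows that $M_e\cap M_{e'}=0$ for $e\ne e'$, and $M_s\cap M_{s'}=0$ for $s\ne s'$.

Regard $1$ and $r$ as polynomials, and define the letters
$$\alpha_i=X_{s^i_2}(1),\quad\beta_i=Y_{e^i_3},\quad\omega=\sum_sX_s(r),\quad\mu=X_o(1),\quad\nu=\sum_{e\ni o}Y_e,\quad\zeta=Y_{e^\star_1}.$$
Write $\alpha=\alpha_k$ and $\beta=\beta_k$. Let $p=34$ in case (C), and $p=\epsilon$ otherwise. Put $D=\langle p\rangle$ and
$$x_n=p\,\omega\,(\beta\alpha)^{2n}\,\nu\mu\zeta .$$

We impose the following rules. Each implication stands for finitely many two-letter words, formed from coordinates and from bases of annihilators.

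- **(R1)** $Y_e\ne0\Rightarrow\dot X\in M_e$, and $X_s\ne0\Rightarrow\dot Y\in M_s$.
- **(R2)** $\dot\zeta\ne0\Rightarrow X_o\in\mathbb R\,\mathrm{ev}_0$.
- **(R3)** The words $p\omega(\beta\alpha)^l\beta_\sigma$ and $p\omega(\beta\alpha)^l\beta\alpha_\sigma$, for $l\ge0$.

In case (C), define also
$$\eta=\sum_eY_e+\tfrac12\sum_{i\in\{\sigma,j\}}\big(Y_{e^i_2}+Y_{e^i_3}+Y_{e^i_4}\big),\qquad\eta'=Y_{e_2^\sigma}+2Y_{e_4^\sigma},$$
and add two more groups of rules.

- **(R4)** If $u_3\ne0$, then $X$ is supported on $\{s_2^\sigma,s_3^\sigma,s_2^j,s_3^j\}$. If $u_4\ne0$, then $X$ is supported on $\{s_2^\sigma,s_3^\sigma\}$ and $\beta_\sigma=0$.
- **(R5)** The words $34\,\beta_\sigma$, $\;3\,\mu$, $\;303\,\eta\mu$ and $34\,\eta'\mu$.

A *corner at $(s,e)$* is a state $\kappa=(\xi[s],c[e])$ with $s\in e$, $\xi\ne0$ and $c\ne0$. Its *cross* is the union of the two *arms* $\kappa+(M_e\times0)$ and $\kappa+(0\times M_s)$. In case (A), corners at $(s_4^\sigma,e_4^\sigma)$ are called *exits*.

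The next lemma turns an arbitrary trajectory into a discrete sequence, read backwards in time.

**Lemma 3.** *Let a trajectory obey (R1) and be at a corner $\kappa_0$ at time $\tau_0$. Then it visits corners $\kappa_0,\kappa_1,\dots$ at times $\tau_0>\tau_1>\cdots$, with $\kappa_{l+1}\ne\kappa_l$, and stays in the cross of $\kappa_l$ during $[\tau_{l+1},\tau_l]$. The sequence ends at the first exit, if there is one, and is otherwise infinite. The integrals of alternating words over $[\tau_l,\tau_0]$ equal those of the broken line through these corners.*

*Proof.* Let $\kappa=(\xi[s],c[e])$ be a corner other than an exit. Its cross is closed, contains finitely many corners, and contains no state with $X=0$ or $Y=0$.

At a point of an arm that is not a corner, the vector varying along that arm has two nonzero components. By (R1), the other vector is locally constant in time, and the trajectory stays locally in the arm.

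Near a time at which the state is $\kappa$, rule (R1) gives $(X,Y)=\kappa+(x,y)$ with $x\in M_e$ and $y\in M_s$. If $x\ne0$, then $X$ has two nonzero components, so $\dot y=0$. Likewise $y\ne0$ implies $\dot x=0$. Thus $x\otimes y$ is constant, hence zero, and the trajectory stays in the cross.

The trajectory starts at zero. Going backwards, it must therefore leave the cross, and it first meets another corner. This defines the sequence.

On $[\tau_{l+1},\tau_l]$ we have $x\otimes\dot y=y\otimes\dot x=0$, and $x=y=0$ at the right endpoint. Integrating the last two letters first shows that every alternating word of length at least two has integral zero there. The same is true on the straight segment between the corners. Chen's identity completes the proof. ∎

Put $c(z)=2^{-\sigma-j}$. The *hub corners over $z$* are
$$\big(c(z)\,\mathrm{ev}_z[o],\ c(z)[e]\big),\qquad e\ni o .$$
Away from the hub, a corner has at most one other corner on each arm. The corners reachable from hub corners therefore lie on finite chains along the pentagons, which we call *corridors*.

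A corridor leaves $z$ through $e_1^i$ exactly when $P_i(z)=0$, and it arrives over $z+\mathbf e_i$ through $e_5^i$. A corridor entered through $e_5^i$ is either one of these or a dead end. The only exception is pentagon $\sigma$ in case (A). There a corridor entered through $e_1^\sigma$ ends at an exit, and one entered through $e_5^\sigma$ is a dead end.

Thus a sequence as in Lemma 3, starting over the origin, describes a walk in the maze. We count reaching an exit as a $\sigma$-step.

*Proof of Theorem 1.* Let $F$ be the set of all the rules above. Put $\gamma=\gamma_{\widehat F}$ and $w_n=h(x_n)1$. Since $F$ is regular, so is γ, and $0^*\subseteq\gamma$. Define $F_n\subseteq\widehat F$ by keeping only $l\le2n$ in (R3). By Proposition 2, it suffices to work with trajectories.

We prove assertion 2 first. Suppose that a trajectory obeys the rules defining $F_n$ and excites $x_n$. We show that $n\in S$.

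**Step 1: the trajectory visits the origin of the maze.** Put $R=\langle p\omega(\beta\alpha)^{2n}\rangle$. Rule (R1) gives $\nu\dot\alpha=\mu\dot\nu=0$. Hence
$$\frac d{dt}\langle x_n\rangle=R\,\nu\,\mu\,\dot\zeta.\tag{6}$$
Choose a time at which this is nonzero and (R1), (R2) hold.

As $X_o\ne0$ and $\dot Y\ne0$, all other components of $X$ vanish. By (R2), $X_o=\mu\,\mathrm{ev}_0$. For $e\not\ni o$, rule (R1) gives $\frac d{dt}(Y_eX_o)=0$, so $Y_eX_o\equiv0$. Thus $Y$ is supported on the edges at the hub.

Rescale $X$ and $Y$ so that $\mu=\nu=1$ at this time. The state then lies on the $Y$-arm of a hub corner over the origin. Follow this arm backwards until it meets a corner, at a time $\tau_0$. Since $X$ is constant meanwhile, $R(\tau_0)\ne0$. Apply Lemma 3, and put $D_0=D(\tau_0)$.

**Step 2: the walk escapes.** If the sequence is finite, it reaches an exit and we are done. Otherwise $\tau_l\downarrow t_0$ for some $t_0\ge0$, and the corners converge.

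Consecutive corners are distinct, so the sequence cannot remain in one finite corridor. It therefore returns to the hub infinitely often. A hub corner over $z$ differs from its successor by at least a constant times $c(z)$. Hence
$$\sigma+j\to\infty .$$
This is impossible in (A), and it proves escape in (B).

In (C) we must still show $\sigma\to\infty$. Put
$$W=\langle303\rangle=V_{30}V_3-\int V_3^2\,dt .$$
In the cross of a hub corner, $u_3=u_4=0$, and $\eta,\eta'$ are constant. So $V_3$, $\langle303\,\eta\rangle$ and $\langle34\,\eta'\rangle$ are constant there. Leaving the hub changes $\mu$. By (R5), these three functions therefore vanish at all hub corners of the sequence. Between consecutive hub corners, integration by parts now gives
$$\Delta(\eta W)=\int\eta\,dW,\qquad 0=\int\eta'\,dD.\tag{7}$$

By (R4), $W$ and $D$ change only in corridors of the pentagons $\sigma$ and $j$. In such a corridor, let $c$ be the sum of the components of $Y$ while it is on $e_1,\dots,e_4$. At the hub, $\eta=c$ on the $e_1$ side and $\eta=c/2$ on the $e_5$ side. Whenever $W$ moves, $\eta=3c/2$. By (7), $(3c/2-\eta)W$ has the same value at the two hub corners. So $W$ is unchanged by a return to the same side, and halved by a passage from $e_1$ to $e_5$.

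The function $D$ moves only at the corners at $(s_2^\sigma,e_2^\sigma)$ and $(s_3^\sigma,e_4^\sigma)$, where $\eta'=c$ and $\eta'=2c$ respectively. Rules (R4) and (R5) give $D\beta_\sigma\equiv0$. So $D=0$ whenever the sequence passes through $e_3^\sigma$ between these corners. By (7), $D$ is unchanged by a return, and halved by a passage from $e_1^\sigma$ to $e_5^\sigma$.

At all hub corners of the sequence, we conclude that
$$W=2^{-\sigma-j}W(\tau_0),\qquad D=2^{-\sigma}D_0.\tag{8}$$
In the limit, $W(t_0)=V_3(t_0)=0$. Thus $\int_0^{t_0}V_3^2=0$, and so $D(t_0)=0$. If $D_0\ne0$, then (8) forces $\sigma\to\infty$.

In any event, $\sigma+j\to\infty$ implies that the walk makes a step from $\sigma=0$ to $\sigma=1$. Formula (9) below uses only such a step and (8). Since $R(\tau_0)\ne0$, it shows that $D_0\ne0$.

**Step 3: the word determines $N$.** Consider any step from $\sigma=0$ to $\sigma=1$, with its value of $N$. We claim that
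$$R(\tau_0)=D_0\,\delta_{nN}.\tag{9}$$

In this corridor, the sequence contains consecutive corners at $(s_1,e_2)$, $(s_2,e_2)$ and $(s_2,e_3)$. Throughout the two intervals between them, $\omega,\alpha,\beta$ are constant, while $\alpha_\sigma$ and $\beta_\sigma$ both change. By (R3), all prefixes of $p\omega(\beta\alpha)^{2n}$ containing $\omega$ have integral zero there. Let $t_1$ be the time of the first of these corners. Then
$$R(\tau_0)=\int_{t_1}^{\tau_0}D(t)\,\big\langle(\beta\alpha)^{2n}\big\rangle_{t,\tau_0}\,d\omega(t).$$

The letter $\omega$ can move only in crosses of corners with an edge $e_1^i$. In these crosses $\alpha=\beta=0$ and $D$ is constant, so the integrand is constant. The net change of $\omega$ is zero unless $i=r$; for $i\in\{\sigma,j\}$, this uses $r=0$.

For $i=r$ we have $c(z)=1$ and $D=D_0$. By Lemma 3, the second factor of the integrand is then $\theta_{nk}$. Indeed, each $k$-step traces one circuit of the unit square in the $(\alpha,\beta)$-plane, and retraced segments cancel.

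Take increments in the order of the walk, which reverses time. Since $r=0$ at both ends, summation by parts gives
$$R(\tau_0)=-D_0\sum\theta_{nk}\,\Delta r=D_0\sum r\,\Delta\theta_{nk}.$$
The conditions on $k$-steps and $N$-steps show that the last sum is the increment of the function
$$z\longmapsto\sum_{0\le l<k}\rho(N,l)(\theta_{n,l+1}-\theta_{nl}).$$
Now (5) proves (9).

By Lemma 2, we may choose the step with $N\in S$. Since $R(\tau_0)\ne0$, we obtain $n=N\in S$. This proves assertion 2.

**Step 4: construction of an input.** Let $n\in S$. Take the walk of Lemma 2 and its sequence of corners, starting with the hub corner over the origin at $(o,e_1^\star)$. Traverse the resulting broken line in reverse order.

In (A), the sequence ends at an exit. Reach that exit from zero by moving first $X$ and then $Y$. This obeys (R1), because $M_{s_4^\sigma}=\mathbb R[e_4^\sigma]$. We obtain a finite polygon.

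In (B) and (C), the $l$-th corner has size at most $2^{-\sigma-j}$ times a polynomial in $l$. By Lemma 2, this decreases faster than every power of $l$. Giving the $l$-th segment a duration proportional to $l^{-2}$ yields a rapid polygon starting at zero.

In (C), we also arrange that $W=-2^{-\sigma-j}$ and $D=2^{-\sigma}$ at hub corners. In forward time, pause in each $\sigma$-corridor at $(s_3,e_4)$ to bring $D$ to zero, and at $(s_2,e_2)$ to give $D$ its new value. Make half of the required decrease of $W$ in each pause. In each $j$-corridor, pause once at $(s_2,e_2)$ and change only $W$.

For a pause with prescribed $\Delta D$ and $\Delta W<0$, let $V_3$ be a positive bump of fixed shape and height
$$A=|\Delta D|^{1/2}+|\Delta W|^{1/3}.$$
Choose its duration so that $\int V_3^2=|\Delta W|$, and choose $u_4$ constant on it with $\int V_3u_4=\Delta D$. The duration is $O(|\Delta W|^{1/3})$, and the $L^1$ norms of $u_3,u_4$ are $O(A)$. Both bounds are summable over the pauses, since $\sigma$ and $j$ never decrease.

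The prescribed values of $W$ and $D$ tend to zero at the initial time, so they are the actual values. By construction (7) holds along each corridor. Hence $\langle303\,\eta\rangle$ and $\langle34\,\eta'\rangle$ take the same values at all hub corners, and these values are zero by continuity at the initial time. This gives (R4) and (R5). Finally, rescale time to fit inside $[0,1)$.

In all three cases, (R1) holds on every segment. Rule (R2) holds because $\zeta$ moves only on the last segment. Rule (R3) holds because $\omega\equiv0$ until the last $\sigma$-corridor has been traversed. By (9) and (6), $\langle x_n\rangle(1)=1$. Proposition 2 supplies an input in $\mathcal U_\gamma\cap\mathcal C$ that excites $w_n$. ∎

## 6. Example

Let $m=2$ and $\gamma=\gamma_{\{12,21\}}$. Then $L_\gamma=\{0,1\}^*\cup\{0,2\}^*$, so the switching sequences of [9] use only one channel.

Consider the input taking the values $(1,0),(-1,0),(0,1),(0,-1)$ on four equal intervals. It belongs to $\mathcal U_\gamma$ and excites $102$. On the other hand, $112\in\gamma$ is never excited on $\mathcal U_\gamma$, because $\dot V_{112}=\frac12V_1\dot V_{12}$. The core thus lies strictly between $L_\gamma$ and γ.

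For a less evident implication, suppose that $u$ obeys $10^k2$ for $0\le k\le4$. By (1) and (3),
$$4V_{1100001}+V_{1001001}+2V_{1010001}=0$$
on the essential support of $u_2$. If $u$ also obeys $11000012$ and $10010012$, then $V_{10100012}\equiv0$. Every linear relation used in Section 5 is generated from this one.

## 7. Conclusion

For one channel or nonnegative inputs, the visible Fliess coefficients are indexed by the switching sequences of [9]. For two signed channels, a regular column nice selection can have a noncomputable core. With four channels and integrable inputs, the core can be $\Sigma^1_1$-complete. Matching on γ can be carried out efficiently, but no algorithm decides in general whether two systems agree on the inputs that γ preserves.

We have not determined the exact complexity for integrable inputs with two or three channels. There the implication problem is $\Pi^0_2$-hard and belongs to $\Pi^1_1$. The construction also does not cover row nice selections, which are suffix-closed.
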